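# Generating Observational Imitation in Finite Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A game observationally imitates another if its players can reproduce every distribution of play available in the other. We ask which elementary changes to a game tree account for this relation. For finite games with a fixed order of moves and arbitrary information partitions, four suffice: three of Thompson's transformations and a new one, *overruling*. Overruling cannot be replaced by giving players more information. The resulting chains pass through games in which some moves go unrecorded, and no system of small steps avoids this detour. We construct a game with $O(k^2)$ parameters and an imitator of exact information such that every fully recorded game strictly between them has at least $2^k$ parameters. Consequently Meek's conjecture, a theorem for Bayesian networks, fails for staged trees, CStrees and labeled DAGs.

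Keywords: information structure, observational imitation, Thompson transformations, Meek's conjecture, staged tree

## 1 Introduction

This paper asks why one game can pass for another. Penalva-Zuasti and Ryall (2003), hereafter PR, say that $\Gamma'$ *imitates* $\Gamma$ if every distribution on action profiles that behavior strategies produce in $\Gamma$ can also be produced in $\Gamma'$. The imitators of the true game are the explanations that no record of play can refute. They are also the games to which players' beliefs are confined in PR's causal Nash equilibrium.

In their tenth footnote, PR report a question from E. Dekel. Thompson (1952) reduced strategic equivalence to a few operations on game trees. Can something similar be done for their observational notion? PR suggest reversing suitable arrows in a diagram of the game. That suggestion concerns games of *exact information*, in which each earlier move is seen perfectly or not at all, and it concerns games that imitate each other.

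We take up the question for imitation itself and for arbitrary information partitions. There is a natural guess: an imitator is just a redrawn version of the original game in which players know more, with redrawing and informing allowed to alternate. For Bayesian networks this is Meek's conjecture, proved by Chickering (2002). It underlies the consistency of greedy search for causal structure.

The guess is wrong for games, and we identify what is missing. There are three results.

First, imitation is generated by interchanging moves, coalescing moves, adding or deleting superfluous moves, and overruling. In an overruling, a new agent learns that a block of moves has ended in a given set and chooses again from that set (Proposition 1).

Second, the list becomes incomplete if overruling is replaced by refinement of information. This happens even when the original game consists of four simultaneous binary choices (Proposition 2).

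Third, the chains of Proposition 1 use games with unrecorded moves, and it is not possible to get by with small steps through fully recorded games. Under imitation, a game with $O(k^2)$ parameters can lie below another, while every recorded game strictly between them has at least $2^k$ parameters (Proposition 3). This obstruction does not depend on any particular list of transformations.

Section 2 gives examples and Section 3 sets out the model. Section 4 contains the first two results. Section 5 presents the exponential gap and its consequences for inference. Related work is discussed in Section 6. Appendix A translates our terms into those of probabilistic networks, and Appendix B contains the proofs.

## 2 Examples and Intuition

Consider PR's signalling game $N\to I\to II$. Coalesce the moves of $N$ and $I$ into one move with four actions, and take it apart in the opposite order. This gives $N\leftarrow I\to II$. After an interchange, the same operation on $I$ and $II$ gives $N\leftarrow I\leftarrow II$. Arrow reversal thus reduces to Thompson's operations, provided we disregard who makes each move.

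Now let $\Gamma^A$ be the game in which four players simultaneously choose $a_1,\dots,a_4\in\{0,1\}$. The events

$$
\mathbf E^1\equiv\{a_1=a_2,\ a_3=a_4\},\qquad \mathbf E^2\equiv\{a_2=a_3,\ a_4\neq a_1\}
$$

are disjoint and contain four outcomes each. In the game $\Gamma^B$, a public first move selects $\mathbf E^1$, $\mathbf E^2$, or one of the eight other outcomes. After $\mathbf E^1$, two agents simultaneously choose $a_1$ and $a_3$. After $\mathbf E^2$, two agents simultaneously choose $a_2$ and $a_4$. The remaining coordinates are then forced.

Conditioning on $\mathbf E^1$ in $\Gamma^A$ leaves $a_1$ and $a_3$ independent. Conditioning on $\mathbf E^2$ leaves $a_2$ and $a_4$ independent. Hence $\Gamma^B$ imitates $\Gamma^A$. (To make the games outcome compatible in PR's sense, append to each the moves of the other as forced moves.)

To pass from $\Gamma^A$ to $\Gamma^B$, introduce an agent who is called on whenever $\mathbf E^1$ occurs and who chooses the common value of $a_3$ and $a_4$ afresh. No distribution is lost, since she may choose with the original conditional probabilities. Introduce a second such agent for $(a_1,a_2)$, and two more for $\mathbf E^2$. The four original moves now serve only to select among the ten initial options of $\Gamma^B$. A fifth agent can take over that task.

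Each of these agents overrules earlier choices. Proposition 2 shows that their work cannot be done by refining information.

## 3 The model

### 3.1 Extensive forms

Payoffs and the identities of the players do not affect which distributions are feasible, so we omit them. As in PR, Nature is treated like any other player. Fix a finite set $\mathbf A$ of outcomes.

**Definition 1** *A* form *$H$ is a finite rooted tree whose nonterminal nodes are partitioned into information sets. Each information set $J$ has a nonempty action set $A_J$, which indexes the children of each of its nodes. No play, meaning a path from the root to a terminal node, meets an information set twice. Terminal nodes are labeled by outcomes, and every outcome is used.*

A form is *recorded* if distinct plays have distinct outcomes. It is *timed* if its information sets can be numbered so that every play meets them in increasing order. Every finite game in PR's sense is a recorded, timed form, and outcome compatible games are forms over the same $\mathbf A$. We identify forms that differ only in the names of information sets and actions.

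### 3.2 Empirical distributions and imitation

A pure profile $s\in S\equiv\prod_J A_J$ determines an outcome $\omega(s)$. We call $\omega$ the *outcome function*. For a collection $B$ of information sets, write $S_B\equiv\prod_{J\in B}A_J$ and $S=S_{-B}\times S_B$.

A behavior strategy profile $\theta=(\theta_J)$ is a product measure on $S$. It is *interior* if every action has positive probability. Its *empirical distribution* $m_\theta$ is the law of $\omega(s)$. Let $M(H)$ be the set of all empirical distributions of $H$. This set is compact, and the distributions of interior profiles are dense in it.

**Definition 2** *$H'$* imitates *$H$, written $H\preceq H'$, if $M(H)\subseteq M(H')$. The forms are* indistinguishable*, written $H\sim H'$, if $M(H)=M(H')$.*

Let $\dim H$ be the dimension of the semialgebraic set $M(H)$. In a recorded form, an interior $\theta$ is recovered from $m_\theta$ by taking conditional probabilities. Hence, for recorded forms,

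$$
\dim H=\sum_J\bigl(|A_J|-1\bigr).\tag{1}
$$

### 3.3 Transformations

By *Thompson transformations* we mean the following three operations and their inverses. Whenever a subtree is copied, each copy of a node remains in the information set of the original.

**Interchange.** Suppose a node lies in $J$ and all its children lie in $K$. Reverse the order of the two moves there, so that the subtree which followed $(a,b)$ now follows $(b,a)$.

**Coalescing.** Suppose the nodes of $K$ are exactly the children reached by action $a$ from the nodes of $J$. Merge the two moves into one with action set $(A_J\setminus\{a\})\sqcup A_K$.

**Superfluous move.** Replace a subtree by a node all of whose actions lead to copies of that subtree. The node may belong to a new or an existing information set, provided the result is a form.

These operations leave $M(H)$ unchanged. The first and third preserve the outcome function. For the second, use the weights $\theta_J(a)\theta_K(b)$ for the actions $b\in A_K$.

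A *refinement* divides one information set into two. It can only enlarge $M(H)$. Thompson's remaining operation, inflation, is a special case.

For the new operation, let $B$ be a nonempty list of distinct information sets. A node *starts the block $B$* if every play through it meets the members of $B$ consecutively and in order, beginning at that node.

**Definition 3** *Choose a nonempty set of nodes that start $B$ and a nonempty set $G\subseteq S_B$. The associated* overruling *adds one information set $O$ with action set $G$. For each chosen node $x$ and each $s_B\in G$, the subtree following $(x,s_B)$ is replaced by a node of $O$. Action $g$ at this node leads to a copy of the subtree that originally followed $(x,g)$.*

An overruling can only enlarge $M(H)$. Given $\theta$, let $\theta_O$ be the conditional law of $s_B$ given $s_B\in G$, chosen arbitrarily if that event has probability zero. The empirical distribution is then unchanged.

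Refinement is obtained from the simplest overruling. Take $B=\{J\}$ and $G=A_J$, and delete the moves at the chosen nodes, which have become superfluous.

## 4 Generating imitation between games

### 4.1 A complete list of transformations

**Proposition 1** *Let $H$ be any form and let $\Gamma'$ be a recorded, timed form over the same outcomes. Then $H\preceq\Gamma'$ if and only if $\Gamma'$ can be obtained from $H$ by finitely many Thompson transformations and overrulings. The sequence can be chosen to use at most $\dim\Gamma'$ overrulings, each of which raises the dimension by at most one.*

**Corollary 1** *For finite, outcome compatible games in the sense of PR, $\Gamma\preceq\Gamma'$ if and only if these transformations lead from $\Gamma$ to $\Gamma'$.*

Neither game need have exact information. Feasible actions may depend on history, and the two games may order their moves differently.

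### 4.2 Better information is not enough

One might hope that only the simplest overrulings, the refinements, are needed. The games of Section 2 show otherwise.

**Proposition 2** *Although $\Gamma^A\preceq\Gamma^B$, no sequence of Thompson transformations and refinements leads from $\Gamma^A$ to $\Gamma^B$. This holds even if the intermediate forms are allowed to be unrecorded and untimed.*

The proof shows that, along such a sequence, each information set can be operated using only one of the four original bits. The first mover in $\Gamma^B$ must tell $\mathbf E^1$ from $\mathbf E^2$, and no single bit does that.

## 5 Imitation through recorded games

Thompson's chains may pass through games without perfect recall, and Elmes and Reny (1994) found transformations that avoid them. Our chains pass through unrecorded forms. We now show that there is no comparable remedy with small steps.

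### 5.1 The audit game

Fix $k\ge2$. There are $3k+4$ players, each moving once. Player $W$ chooses from $\{1,\dots,k\}$, and all others choose from $\{0,1\}$. We use the same letter for a player and her action, and write $X=(X_1,X_2)$, $U=(U_1,\dots,U_k)$, and likewise $Z$ and $D$.

Both games below begin with simultaneous moves by $X_1,X_2,W,U_1,\dots,U_k$. They continue as follows.

| | $\Gamma_k$ | $\Gamma'_k$ |
|---|---|---|
| Order of play | $Y$, then $Z$, then $D$ | $D$, then $Z$, then $Y$ |
| $Y$ observes | $X$ | $X,U,Z$ |
| $Z_i$ observes | $X,U_i,Y$ | all earlier moves |
| $D_i$ observes | $X,W,U_i$, and also $Z_i$ if $W=i$ | $X,W,U_i$ |

In $\Gamma_k$, think of $Y$ as a directive from headquarters, $U_i$ as local conditions, and $Z_i$ as the response of department $i$. Player $W$ picks a department to audit. The report $D_i$ reflects the department's action only when it is audited. The public signals $X$ serve a technical purpose.

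In $\Gamma_k$, the reports are independent given $(X,W,U)$, and the conditional law of $D_i$ depends only on $(X,W,U_i)$. The law of $Y$ given all other actions depends only on $(X,U,Z)$. Therefore

$$
\Gamma_k\preceq\Gamma'_k .
$$

The imitator has exact information, and it treats the directive as a consequence of everything that the directive causes. By (1),

$$
\dim\Gamma_k=(2k+1)+4\bigl[1+4k+k(2k+2)\bigr]=8k^2+26k+5.
$$

Player $Y$ alone has $4^{k+1}$ information sets in $\Gamma'_k$. The two games are not indistinguishable, since $\Gamma'_k$ allows $Z$ to depend on $W$.

### 5.2 An exponential gap

**Proposition 3** *Let $H$ be any recorded form with $\Gamma_k\preceq H\preceq\Gamma'_k$. Then either $H\sim\Gamma_k$ or $\dim H\ge2^k$.*

The form $H$ may be any tree on the given outcomes. It need not be timed, and its moves need not correspond to the original players.

Here is the intuition. When department $j$ is audited, its report must be unaffected by conditions elsewhere. This forces $H$ to begin its description of $(Y,Z,D_j)$ with a question about $(Y,Z_j,D_j)$. On the other hand, the way in which $Y$ is settled cannot depend on which department is audited. One way to meet both requirements is to settle $Y$ first, and this leads back to $\Gamma_k$. Otherwise, $Y$ must be settled at a different information set for each of the $2^k$ values of $Z$.

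### 5.3 Consequences for transformations and search

Consider any system of transformations that generates imitation while staying among recorded forms. By Proposition 3, it must include, for every $k$, a single step from dimension $8k^2+26k+5$ to dimension at least $2^k$. By (1), a refinement at most doubles the dimension. This gives the following.

**Corollary 2** *For $k\ge12$, there is no sequence of recorded forms from $\Gamma_k$ to $\Gamma'_k$ in which each form is either indistinguishable from its predecessor or a refinement of it.*

The result also matters to an observer who tries to simplify a correct but unwieldy model. Even exact knowledge of a generic empirical distribution does not save her.

**Corollary 3** *Let $k\ge12$. For almost every strategy profile $\theta$ of $\Gamma_k$, the following holds. Start at $\Gamma'_k$. Repeatedly pass to an indistinguishable recorded form or undo a refinement, always keeping $m_\theta$ feasible. Every form so reached has dimension at least $2^k$.*

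## 6 Discussion

PR give sufficient graphical conditions for imitation by a game of exact information. Their later paper (Penalva and Ryall, 2008) notes that empirical equivalence is difficult to characterize and studies a notion based on conditional independence. Battigalli, Leonetti and Maccheroni (2020) show that interchange and coalescing characterize game structures with the same map from reduced strategies to plays. That equivalence keeps track of who controls each move, whereas imitation concerns only the feasible distributions.

Mutual imitation has been studied in statistics. Chickering (1995) shows that covered arrow reversals generate equivalence of Bayesian networks, which formalizes PR's suggestion. Görgen and Smith (2018) characterize equivalence of staged trees through their swap and resize operators. Duarte, Marigliano and Sturmfels (2021) give an algebraic criterion, and Duarte and Solus (2021) give a graphical one for CStrees. These results concern equality of models. The closest result on inclusion is Chickering (2002). To our knowledge, no complete list of transformations for inclusion, and no counterexample to Meek's conjecture, has been given for staged trees.

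Corollary 3 bears on methods that first fit a Bayesian network and then merge stages; see Leonelli (2026) for a recent account of such methods and of exact alternatives. In our example the true model belongs to the class being searched, and it is contained in the starting model. The corollary concerns searches that never enlarge the model. It says nothing against exhaustive search.

Three ingredients are borrowed. The factorization argument in Lemma 1 is standard for multilinear polynomials, and versions of it appear in Miklau and Suciu (2007) and Garrabrant (2021). The strategy that makes overruling harmless is a blocked Gibbs update. The parity pattern in Section 2 is that of Clauser, Horne, Shimony and Holt (1969), and the audit game is modeled on the no-signalling conditions of a Bell experiment.

Our results assume finite action sets. The blocks in Proposition 1 can be long, and we do not know whether blocks of bounded length suffice. The proposition also constructs its chain from knowledge of both games, so it does not by itself supply a search algorithm.

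## A Staged trees and Meek's conjecture

After forced moves are deleted, a recorded form is what statisticians call a square-free *staged tree* (Smith and Anderson, 2008; Görgen and Smith, 2018). Its information sets are the *stages*. A game of exact information with history-independent action sets is a Bayesian network.

CStrees (Duarte and Solus, 2021) and labeled DAGs (Pensar et al., 2015) lie between these two classes. The game $\Gamma_k$ belongs to both. Each of its information sets is defined by fixing some earlier actions, and its arrow $Z_i\to D_i$ is inactive when $W\ne i$.

An arrow $i\to j$ is *covered* if the parents of $j$ are exactly $i$ and the parents of $i$. The following statement was conjectured by Meek (1997). We quote it for comparison and do not use it in the proofs.

**Theorem 1 (Chickering, 2002)** *Let $\mathcal G$ and $\mathcal G'$ be DAGs on the same nodes, and suppose every d-separation in $\mathcal G'$ holds in $\mathcal G$. Then a finite sequence of covered arrow reversals and arrow additions, passing through DAGs, transforms $\mathcal G$ into $\mathcal G'$.*

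A covered reversal yields an indistinguishable game. Adding an arrow, removing a label or subdividing stages amounts to a sequence of refinements. Corollary 2 therefore refutes the corresponding statement for staged trees, CStrees and labeled DAGs, even when every model-preserving change is allowed.

## B Proofs

### B.1 Preliminary results

A function of $\theta$ *involves* $J$ if it depends on $\theta_J$.

Let $V$ be a function of the pure profile. We call $J$ *pivotal* for $V$ at $s$ if changing $s_J$ alone can change $V$. Let $\operatorname{supp}V$ be the collection of information sets that are pivotal somewhere. Then $V$ depends only on the coordinates in $\operatorname{supp}V$. If $V$ is a function of the outcome and $J$ is pivotal at $s$, the play of $s$ meets $J$.

**Lemma 1** *(i) Let $E_{ij}\subseteq S$ be nonempty sets such that the matrix $(\theta(E_{ij}))$ has rank one for every interior $\theta$. Let $B$ consist of the information sets involved in at least one ratio $\theta(E_{ij})/\theta(E_{ij'})$. Then $E_{ij}=C_i\times F_j$ for some $C_i\subseteq S_{-B}$ and $F_j\subseteq S_B$.*

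*(ii) Two functions on $S$ are independent under every interior $\theta$ if and only if their supports are disjoint.*

*Proof.* (i) Eliminate one coordinate from each simplex. Then $\theta(E_{ij})$ is a nonzero polynomial of degree at most one in each group of variables $\theta_J$. Choose polynomials $f_j$ in $(\theta_J)_{J\in B}$, with no factor common to all of them, whose ratios are the given ones.

The rational function $c_i\equiv\theta(E_{ij})/f_j$ does not depend on $j$. Its denominator in lowest terms divides every $f_j$, so $c_i$ is a polynomial. Each $J\in B$ is involved in some $f_j$. Since degrees add, it is involved in no $c_i$.

Evaluating at pure profiles gives $1_{E_{ij}}(s)=c_i(s_{-B})f_j(s_B)$. Take $C_i=\{c_i\ne0\}$ and $F_j=\{f_j\neq0\}$.

(ii) Disjoint supports clearly give independence. Conversely, apply (i) to the sets $\{V=i,\ V'=j\}$, which are nonempty by independence. They cover $S$, so $\{V=i\}=C_i\times S_B$ and $\{V'=j\}=S_{-B}\times F_j$. ∎

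Suppose $H\preceq H'$ and $H'$ is recorded. For each interior profile $\theta$ of $H$, there is a unique profile $\phi(\theta)$ of $H'$ with the same empirical distribution. It is interior, and its coordinates are conditional probabilities under $m_\theta$, hence rational functions of $\theta$.

For a node $v$ of $H'$, let $[v]$ be the set of pure profiles of $H$ whose outcome lies below $v$ in $H'$. Let $vb$ denote the child of $v$ reached by action $b$.

**Lemma 2** *In this setting, let $J$ be an information set of $H'$ and let $B$ consist of the information sets of $H$ involved in $\phi_J$. There are disjoint nonempty sets $C_v\subseteq S_{-B}$, $v\in J$, and disjoint nonempty sets $F_b\subseteq S_B$, $b\in A_J$, such that*

$$
[vb]=C_v\times F_b .
$$

*In particular, when $J$ is met, the node is determined by $s_{-B}$ and the action is determined by $s_B$.*

*Proof.* We have $\theta([vb])=\theta([v])\,\phi_J(b)$, so Lemma 1(i) applies. The sets $[vb]$ are nonempty and pairwise disjoint, which gives the remaining claims. ∎

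**Lemma 3** *In a recorded form, let $V$ be a function of the outcome and let $J\notin\operatorname{supp}V$. Suppose some play with $V=v$ meets $J$. Then, for every interior profile $\tau$,*

$$
\tau_J(b)=m_\tau(b\text{ is chosen at }J\mid J\text{ is met},\ V=v).
$$

*Proof.* Neither conditioning event depends on $s_J$. ∎

The last lemma is Thompson's reduction to a simultaneous-move game.

**Lemma 4** *Suppose two forms have the same outcome function, apart from information sets on which it does not depend. Then they are related by Thompson transformations.*

*Proof.* Add superfluous moves at terminal nodes until every play of each form meets every information set of both. Any given information set can then be brought to the root: by induction on depth, bring it to the top of each child's subtree, and interchange. Repeating this within subtrees puts the moves of both forms in a common fixed order. The two trees now coincide. ∎

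### B.2 Proposition 1

None of the transformations shrinks $M$, which proves sufficiency.

For necessity, suppose $H\preceq\Gamma'$. Delete the forced moves of $\Gamma'$ and break the others into successive binary moves. These are reversible Thompson transformations, and the result is still recorded and timed. So assume that $\Gamma'$ has binary information sets $J_1,\dots,J_n$, met in increasing order, where $n=\dim\Gamma'$.

Let $\omega$ be the outcome function of $H$. For $0\le r\le n$, define $\omega_r(s,t_{r+1},\dots,t_n)$ as follows. Walk down $\Gamma'$ toward the outcome $\omega(s)$. Stop at the first node that is terminal or belongs to some $J_q$ with $q>r$. From there on, take action $t_q$ at each $J_q$ encountered.

Then $\omega_n=\omega$, and $\omega_0$ is the outcome function of $\Gamma'$. By Lemma 4, it suffices to pass from some form with outcome function $\omega_r$ to some form with outcome function $\omega_{r-1}$.

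Apply Lemma 2 to $J_r$ to obtain $B$, the sets $C_v$, and $F_0,F_1$. The collection $B$ is nonempty because $F_0$ and $F_1$ are disjoint and nonempty. Represent $\omega_r$ by the tree that plays all information sets of $H$ outside $B$, then the block $B$, and then $t\equiv(t_{r+1},\dots,t_n)$. Overrule $B$ at the nodes where $s_{-B}\in\bigcup_vC_v$, using $G=F_0\cup F_1$.

The new agent is called on exactly when $s\in C_v\times G=[v]$ for some $v\in J_r$. There are two cases.

* If she is not called on, the path toward $\omega(s)$ misses $J_r$. The outcome is $\omega_r(s,t)$, which agrees with $\omega_{r-1}$.
* If $s\in[v]$ and she chooses $g\in F_b$, the outcome is $\omega_r((s_{-B},g),t)$. Since $(s_{-B},g)\in[vb]$ and $\Gamma'$ is timed, the walk stops at $vb$ and continues according to $t$. The outcome is therefore $\omega_{r-1}(s,b,t)$.

Break her move into a choice of $b$ followed by a choice of $g\in F_b$. The second choice never affects the outcome, so Lemma 4 removes it. We have reached $\omega_{r-1}$ with one overruling.

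It remains to count dimensions. Let $e_r$ be the dimension of the set of possible laws of the stopping node in the definition of $\omega_r$. At interior profiles, the empirical distribution determines both this law and the $n-r$ freely chosen probabilities of $t$. Thus a form for $\omega_r$ has dimension $e_r+n-r$. The stopping node for $r-1$ is a function of the stopping node for $r$, so $e_{r-1}\le e_r$. Each overruling therefore adds at most one dimension. ∎

### B.3 Proposition 2

Let $H$ be a form over $\{0,1\}^4$. A *splitting for $\mathbf E^1$* assigns each information set to one of two sides, named 12 and 34, in such a way that

$$
\omega^{-1}(\alpha,\alpha,\beta,\beta)=C_\alpha\times F_\beta\qquad(\alpha,\beta\in\{0,1\}).
$$

Here $C_\alpha$ is a set of profiles on side 12 and $F_\beta$ is a set of profiles on side 34. A *splitting for $\mathbf E^2$* is defined likewise, with sides 23 and 41 and with factors indexed by $a_2$ and $a_4$.

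A pair of splittings, one of each kind, gives each information set $J$ a *type* $i(J)$, the digit common to the names of its two sides. Call the pair *good* if there are maps $\psi_J:\{0,1\}\to A_J$ such that

$$
\omega\bigl((\psi_J(a_{i(J)}))_J\bigr)=\mathbf a\qquad\text{for all }\mathbf a\in\mathbf E^1\cup\mathbf E^2 .
$$

Call $H$ good if all its pairs of splittings are good.

The game $\Gamma^A$ is good. Player $i$ necessarily has type $i$, and the identity maps work.

The game $\Gamma^B$ is not good. It has a pair of splittings: put the move choosing $a_3$ alone on side 34, and the move choosing $a_4$ alone on side 41. Its root takes one action throughout $\mathbf E^1$ and another throughout $\mathbf E^2$. Every bit takes both values on each event, so no map $\psi_J$ works for the root.

We show that Thompson transformations and refinements preserve goodness.

*Inert information sets.* Call $J$ *inert for $\mathbf E^1$* if none of the four sets $\omega^{-1}(\mathbf a)$, $\mathbf a\in\mathbf E^1$, depends on $s_J$, or if $s_J$ is constant on their union. Moving an inert $J$ to the other side gives another splitting for $\mathbf E^1$.

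This move does not affect whether the pair is good. The old and new types of $J$ belong to the same side for $\mathbf E^2$, so the corresponding bits determine each other on $\mathbf E^2$. Redefine $\psi_J$ so that its actions on $\mathbf E^2$ stay the same. In the first case of inertness, the change has no effect on the outcomes for $\mathbf E^1$. In the second case, $\psi_J$ was constant and nothing changes. The same reasoning applies with the two events exchanged.

*Preservation.* Let $H'$ be obtained from a good form $H$ in one step, and take a pair of splittings of $H'$.

Interchanges and superfluous moves change the outcome function only by adding or removing an irrelevant coordinate. In these cases the pair is good.

In the other cases, one information set $L$ on one end of the step corresponds to two sets $J,K$ on the other. There is a map $\pi$ on pure profiles, changing only these coordinates, with $\omega=\omega'\circ\pi$:

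* For coalescing along $a$, set $s_L=s_J$ if $s_J\ne a$, and $s_L=s_K$ otherwise.
* For its inverse, use any right inverse of that map.
* For refinement, set $s_J=s_K=s_L$.

Suppose the affected sets in $H'$ all have the same type. Give that type to the affected sets in $H$. Taking preimages under $\pi$ produces a pair of splittings of $H$. This pair is good, and composing its maps with $\pi$ shows that the pair of $H'$ is good. This settles coalescing.

In the two remaining cases, it suffices to show that if $J$ and $K$ lie on opposite sides of a splitting of $H'$, then one of them is inert. We may then move it, and do the same for the other splitting if necessary. Name the factors so that $J$ is on the side of the $C_\alpha$ and $K$ is on the side of the $F_\beta$. We may assume that some $C_\alpha$ depends on $s_J$ and some $F_\beta$ depends on $s_K$.

For a refinement, this gives a profile in $C_\alpha\times F_\beta$ at which both $J$ and $K$ are pivotal. Its play meets both, which is impossible because they are parts of one information set of $H$.

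For the inverse of coalescing, choose $f\in F_\beta$ that can be taken out of $F_\beta$ by changing $s_K$. For every $c\in C_0\cup C_1$, the play of $(c,f)$ meets $K$, so $c_J=a$. Thus $J$ is inert. ∎

### B.4 Proposition 3

Delete forced moves and break the others into binary moves. This changes neither $M(H)$ nor the fact that $H$ is recorded. Assume $\dim H<2^k$, so that $H$ has fewer than $2^k$ information sets. We show that $H\preceq\Gamma_k$.

Throughout, $\theta$ is an interior profile of $\Gamma_k$ and $P=m_\theta$. We write $\phi_J=\phi_J(\theta)$ for the probability of action 1 at $J$ in the profile of $H$ that reproduces $P$. General profiles of $H$ are denoted by $\tau$.

**Step 1. The opening moves can be separated from the rest.**

Let $V$ be one of $X_1,X_2,W,U_1,\dots,U_k$, and let $V^-$ list the others. Since $H\preceq\Gamma'_k$, Lemma 1(ii) shows that $V$ and $V^-$ have disjoint supports in $H$.

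Take $J\in\operatorname{supp}V$. For every value $v^-$, the set $J$ is pivotal for $V$ at some profile with $V^-=v^-$. By Lemma 3, $\phi_J$ can be computed from $P(\cdot\mid V^-=v^-)$. So $\phi_J$ involves neither the moves in $V^-$ nor any information set of $\Gamma_k$ that is unreachable given $v^-$.

The list $V^-$ contains $X_1$ or $X_2$, which all later players observe. Every information set of a later player is therefore unreachable for some $v^-$. Hence $\phi_J$ involves only the move of $V$. By Lemma 2, the action at $J$, whenever $J$ is met, is a function of $V$.

Let $\mathcal J_0$ be the support of $(X,W,U)$ in $H$. Two pure profiles that agree outside $\mathcal J_0$ and give the same $(X,W,U)$ have the same play. Otherwise their plays would part at some $J\in\mathcal J_0$, contrary to the preceding paragraph.

Fix a value $x$ of $X$ and suppress it from now on. For each $(j,u)$, fix the actions in $\mathcal J_0$ so that $(X,W,U)=(x,j,u)$, and remove those moves. What remains is a recorded form $H_{j,u}$ with outcomes $(y,z,d)$. Under any $\tau$ that is interior on $\mathcal J_0$, its empirical distribution is the conditional law in $H$ given $(x,j,u)$.

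Let $\Gamma_{j,u}$ be the corresponding continuation of $\Gamma_k$. We name its information sets, and their probabilities of action 1, as follows.

| Symbol | Player | Coordinates of $(j,u)$ on which the information set depends |
|---|---|---|
| $\eta$ | $Y$ | none |
| $\zeta_i^y$ | $Z_i$, after $Y=y$ | $u_i$ |
| $\delta^0,\delta^1$ | $D_j$, after $Z_j=0,1$ | $j,u_j$ |
| $\nu_i$, $i\ne j$ | $D_i$ | $j,u_i$ |

Then $\Gamma_{j,u}\preceq H_{j,u}$, with the same functions $\phi_J$. In particular, if $J$ occurs in $H_{j,u}$, then $\phi_J$ involves only parameters of $\Gamma_{j,u}$.

**Step 2. Two consequences of $H\preceq\Gamma'_k$.**

**(A)** *In $H_{j,u}$, the reports $D_1,\dots,D_k$ have disjoint supports. As a function of the pure profile, $D_i$ depends on $u$ only through $u_i$. If $J\in\operatorname{supp}D_j$, then $\phi_J$ involves at most $\eta,\zeta_j^0,\zeta_j^1,\delta^0,\delta^1$.*

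The first claim follows from Lemma 1(ii). For the second, take $\tau$ interior on $\mathcal J_0$ and pure elsewhere, and recall that in $\Gamma'_k$ the conditional law of $D_i$ depends only on $(x,j,u_i)$. For the third, the second claim shows that $J$ also occurs in $H_{j,u'}$, where $u'$ agrees with $u$ only in coordinate $j$. The listed parameters are those common to $\Gamma_{j,u}$ and $\Gamma_{j,u'}$.

Next, let $e=(J,b)$ be an action of $H$. Let $\chi_e(y,z,d;j,u)$ indicate whether $e$ is taken on the play of $H_{j,u}$ with outcome $(y,z,d)$.

**(B)** *The difference*

$$
\Delta_e(z,u)\equiv\chi_e(1,z,d;j,u)-\chi_e(0,z,d;j,u)
$$

*does not depend on $(j,d)$.*

Indeed, for interior $\tau$, the odds of $Y=1$ given all other coordinates are $\prod_e\tau_e^{\Delta_e}$. In $\Gamma'_k$ these odds do not depend on $(j,d)$. The factors $\tau_J(1)$ and $1-\tau_J(1)$ are distinct irreducible polynomials, so the exponents do not depend on $(j,d)$ either.

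Say that $J$ *decides $Y$ at $(z,u)$* if the plays with outcomes $(0,z,d)$ and $(1,z,d)$ both meet $J$ and take different actions there. This means $\Delta_{(J,1)}=-\Delta_{(J,0)}\ne0$, so by (B) it does not depend on $(j,d)$. Some information set decides $Y$ at each $(z,u)$, namely the one at which the two plays part.

**Step 3. The first question concerns the audited department.**

Work in $H_{j,u}$ and let $N\equiv(D_i)_{i\ne j}$. For a value $n$ of $N$, let $v_n$ be the last node common to all plays with $N=n$. Let $K$ be its information set. We claim:

*$K\in\operatorname{supp}D_j$, and on plays with $N=n$ the action at $v_n$ is a nonconstant function of $(y,z_j,d_j)$.*

First observe that every nontrivial event $Q$ in the coordinates $(y,z,d_j)$ has $\eta$ in its support in $\Gamma_{j,u}$. Suppose not. By changing only the action at $\eta$ in a suitable pure profile, we get

$$
(0,z,d_j)\in Q\iff(1,z',d_j')\in Q\qquad\text{whenever }z_j\ne z'_j\text{ or }d_j=d'_j .
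$$

These equivalences connect all triples, so $Q$ is trivial.

Now let $Q$ be the set of triples for which, when $N=n$, action 1 is taken at $v_n$. It is nontrivial by the choice of $v_n$.

If $K\notin\operatorname{supp}D_j$, then (A) makes $(s_K,N)$ independent of $D_j$. Thus $Q$ and $D_j$ are independent given $N=n$. In $\Gamma_{j,u}$, the vector $N$ is independent of $(Y,Z,D_j)$, so $Q$ and $D_j$ are independent for every interior $\theta$. Both have $\eta$ in their supports, which contradicts Lemma 1(ii).

Hence $K\in\operatorname{supp}D_j$, and so $K\notin\operatorname{supp}N$. By Lemma 3, $\phi_K$ is the probability of $Q$ in $\Gamma_{j,u}$. By (A), this polynomial involves no $\zeta_i^y$ with $i\ne j$. Evaluating it at pure profiles shows that $Q$ does not depend on $z_i$ for $i\neq j$. This proves the claim.

**Step 4. An information set that decides $Y$ twice asks the first question.**

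*Suppose $J$ decides $Y$ at $(z,u)$ and at $(z',u)$, with $z_j\ne z'_j$. Then, in $H_{j,u}$, we have $v_n\in J$ for every $n$.*

Apply Lemma 2 to $\Gamma_{j,u}\preceq H_{j,u}$. For nodes $v\in J$ it gives $[v]=C_v\times G$, where $G=F_0\cup F_1\subseteq S_B$.

Consider a pure profile of $\Gamma_{j,u}$ that plays $z_i$ at both $\zeta_i^0$ and $\zeta_i^1$ for every $i$. Changing its action at $\eta$ changes the action taken at $J$. Thus $\eta\in B$, and $G$ contains points with either action at $\eta$.

We show that each $C_v$ depends only on the coordinates $\nu_i$.

* Let $\zeta_i^y\notin B$. Take $g\in G$ with action $1-y$ at $\eta$. The outcome of $(s_{-B},g)$ does not depend on the action at $\zeta_i^y$. Hence neither does membership in $C_v$.
* Let $\delta^\epsilon\notin B$. One of $z,z'$ has $j$th coordinate $1-\epsilon$. So there is a profile $s^*$ with $s^*_B\in G$ whose outcome has $Z_j=1-\epsilon$. Given any $s_{-B}$, replace its $\zeta$-coordinates by those of $s^*$. By the previous point, this does not affect membership in $C_v$. The profile $(s_{-B},s_B^*)$ now has $Z_j=1-\epsilon$, so its outcome does not depend on the action at $\delta^\epsilon$. Hence neither does membership in $C_v$.

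It follows that all plays with $N=n$ that meet $J$ do so at a single node $v$. These plays include all eight values of $(y,z_j,d_j)$. By Step 3 they include both actions at $v_n$, so $v$ is not strictly after $v_n$. They also include both actions at $v$, so $v$ is not strictly before $v_n$. Hence $v=v_n$.

**Step 5. A single information set chooses $Y$.**

Fix $u$. There are $2^k$ values of $z$ and fewer than $2^k$ information sets. So some $K_u$ decides $Y$ at $(z,u)$ and $(z',u)$ with $z\ne z'$, say $z_j\ne z_j'$.

By Steps 3 and 4, every play of $H_{j,u}$ meets $K_u$, and the action there depends on $z$ only through $z_j$. Since both values of $z_j$ are covered, $K_u$ decides $Y$ at $(z'',u)$ for every $z''$.

Step 4 now applies with any $i$ in place of $j$. Thus $K_u\in\operatorname{supp}D_i$ in $H_{i,u}$, and its action there depends on $z$ only through $z_i$. By (B), this action is the same function of $(y,z)$ for all $(i,d)$. Since $k\ge2$, it depends on $y$ alone. Name the actions so that $\phi_{K_u}=\eta$. Then $Y=s_{K_u}$ in every $H_{i,u}$.

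Lemma 3, applied to $Y$, gives the following.

**(C)** *If $J\ne K_u$ is met in $H_{i,u}$ on a play with $Y=y$, then $\phi_J$ involves neither $\eta$ nor any $\zeta_l^{1-y}$.*

If $u'_i=u_i$, then (A) shows that $K_u$ occurs in $H_{i,u'}$. Because $\phi_{K_u}=\eta$, (C) forces $K_u=K_{u'}$. Since $k\ge2$, we can change $u$ one coordinate at a time and conclude that all the $K_u$ are a single set $K$.

**Step 6. The information sets of the departments are recovered.**

Fix $j$, $y$ and $u_j$. The probability of $D_j=1$ in $H_{j,u}$ is a polynomial $f(\tau)$ in the coordinates belonging to $\operatorname{supp}D_j$. By (A), it is the same for all $u_{-j}$.

The function $f(\phi(\theta))$ involves $\zeta_j^y$. So we can choose $L=L(j,y,u_j)\in\operatorname{supp}D_j$ such that $\phi_L$ involves $\zeta_j^y$. Now fix any $u_{-j}$.

By (C), $L$ is not met when $Y=1-y$. For either action $e$ of $L$, therefore,

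$$
\chi_e(y,z,d;j,u)=|\Delta_e(z,u)|,
$$

which does not depend on $d$. It follows that $\phi_L$ involves only $\zeta_1^y,\dots,\zeta_k^y$. By (A), it involves only $\zeta_j^y$.

Lemma 2 with $B=\{\zeta_j^y\}$ now shows that, after naming the actions suitably, $\phi_L=\zeta_j^y$ and the action at $L$ equals $Z_j$. Let $R$ be the event that $L$ is met. It is an event in $(Y,Z)$, contained in $\{Y=y\}$. The same lemma shows that its probability $\rho$ in $\Gamma_{j,u}$ does not involve $\zeta_j^y$.

Changing $s_L$ from 0 to 1 matters only on $R$. So, with probabilities taken in $\Gamma_{j,u}$,

$$
\frac{\partial f}{\partial\tau_L}(\phi(\theta))
=\rho\,\bigl[\Pr(D_j=1\mid R,Z_j=1)-\Pr(D_j=1\mid R,Z_j=0)\bigr]
=\rho\,(\delta^1-\delta^0).
$$

By (A), the left side involves no $\zeta_i^y$ with $i\ne j$. Hence $\rho$ involves none of $\zeta_1^y,\dots,\zeta_k^y$, and so $R=\{Y=y\}$.

Thus, in $H_{j,u}$, the action $(L,z_j)$ is taken on every play with outcome $(y,z,d)$ and on none with outcome $(1-y,z,d)$. By (B), the same holds in every $H_{i,u}$. We conclude that, in every continuation,

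$$
Y=s_K,\qquad Z_l=s_{L(l,Y,u_l)}\quad(l=1,\dots,k).\tag{2}
$$

The sets $K$ and $L(l,y,u_l)$ are all distinct, because their functions $\phi$ are distinct.

**Step 7. Conclusion.**

Fix an interior $\tau$ and consider $H_{j,u}$.

For $i\ne j$, the support of $D_i$ does not contain $K$, because $K\in\operatorname{supp}D_j$. Each member of $\operatorname{supp}D_i$ is therefore pivotal, and hence met, for both values of $Y$. By (C), it is none of the sets $L(l,y,u_l)$. By (A) and (2), $D_i$ is independent of all the other coordinates, and its law depends only on $(j,u_i)$.

By (A), the support of $D_j$ contains no $L(l,y,u_l)$ with $l\ne j$. By (2), the law of $D_j$ given $(Y,Z)=(y,z)$ therefore depends only on $(j,u_j,y,z_j)$. It does not depend on $y$, since in $\Gamma'_k$ the action $Y$ is independent of $D$ given $(X,W,U,Z)$.

Consequently there are conditional distributions $q_i$ such that

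$$
m_\tau(y,z,d\mid x,j,u)=\tau_K(y)\,\prod_{l=1}^k\tau_{L(l,y,u_l)}(z_l)\;\,q_j(d_j\mid j,u_j,z_j)\,\prod_{i\ne j}q_i(d_i\mid j,u_i).
$$

Such a factorization holds for each $x$. The opening moves are mutually independent because $H\preceq\Gamma'_k$. Hence $m_\tau\in M(\Gamma_k)$. Taking limits gives $H\preceq\Gamma_k$. ∎

### B.5 Corollaries 2 and 3

For $k\ge12$ we have $2(8k^2+26k+5)<2^k$.

In a sequence as in Corollary 2, every form lies between $\Gamma_k$ and $\Gamma'_k$. The first one not indistinguishable from $\Gamma_k$ is a refinement of a form of dimension $8k^2+26k+5$. Its dimension is less than $2^k$, which contradicts Proposition 3.

For Corollary 3, let $H$ be recorded, and write $m(v)$ for the probability of passing through node $v$. A positive distribution $m$ belongs to $M(H)$ exactly when

$$
m(vb)\,m(v')=m(v'b)\,m(v)
$$

for all nodes $v,v'$ in a common information set and all actions $b$ there. With $m=m_\theta$, these are polynomial equations in $\theta$. Either they all hold identically, in which case $\Gamma_k\preceq H$, or their common solutions form a null set.

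Apart from forced moves, there are finitely many recorded forms over $\mathbf A$. So, for almost every $\theta$, every recorded form that admits $m_\theta$ imitates $\Gamma_k$.

Every form reached in the search then lies between $\Gamma_k$ and $\Gamma'_k$. The search starts at dimension at least $2^k$, and each step at most halves the dimension. By Proposition 3, the only available dimension below $2^k$ is $8k^2+26k+5$. This is less than $2^{k-1}$, so it cannot be reached. ∎

## References

[1] Battigalli, P., Leonetti, P., Maccheroni, F., 2020. Behavioral equivalence of extensive game structures. Games and Economic Behavior, 121, 533–547.

[2] Chickering, D. M., 1995. A transformational characterization of equivalent Bayesian network structures. Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence, 87–98.

[3] Chickering, D. M., 2002. Optimal structure identification with greedy search. Journal of Machine Learning Research, 3, 507–554.

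[4] Clauser, J. F., Horne, M. A., Shimony, A., Holt, R. A., 1969. Proposed experiment to test local hidden-variable theories. Physical Review Letters, 23, 880–884.

[5] Duarte, E., Marigliano, O., Sturmfels, B., 2021. Discrete statistical models with rational maximum likelihood estimator. Bernoulli, 27, 135–154.

[6] Duarte, E., Solus, L., 2021. Representation of context-specific causal models with observational and interventional data. arXiv:2101.09271.

[7] Elmes, S., Reny, P., 1994. On the strategic equivalence of extensive form games. Journal of Economic Theory, 62, 1–23.

[8] Garrabrant, S., 2021. Temporal inference with finite factored sets. arXiv:2109.11513.

[9] Görgen, C., Smith, J. Q., 2018. Equivalence classes of staged trees. Bernoulli, 24, 2676–2692.

[10] Leonelli, M., 2026. Staged directed acyclic graphs for context-specific causal discovery in health data. arXiv:2612.32378.

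[11] Meek, C., 1997. Graphical Models: Selecting Causal and Statistical Models. PhD thesis, Carnegie Mellon University.

[12] Miklau, G., Suciu, D., 2007. A formal analysis of information disclosure in data exchange. Journal of Computer and System Sciences, 73, 507–534.

[13] Penalva-Zuasti, J., Ryall, M. D., 2003. Causal assessment in finite-length extensive-form games. Working paper, September 11.

[14] Penalva, J., Ryall, M. D., 2008. Empirical implications of information structure in finite extensive form games. The B.E. Journal of Theoretical Economics, 8(1), Article 2.

[15] Pensar, J., Nyman, H., Koski, T., Corander, J., 2015. Labeled directed acyclic graphs: a generalization of context-specific independence in directed graphical models. Data Mining and Knowledge Discovery, 29, 503–533.

[16] Smith, J. Q., Anderson, P. E., 2008. Conditional independence and chain event graphs. Artificial Intelligence, 172, 42–68.

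[17] Thompson, F. B., 1952. Equivalence of games in extensive form. The Rand Corporation, Research Memorandum 759.
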